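# The Cost of Learning on Service Platforms with a Waiting Limit

Claude

*Autonomous unpublished manuscript*

We consider the service platform of Sun and Zhao, in which Poisson streams of jobs are assigned on arrival to $J$ first-come, first-served queues and earn Bernoulli rewards with unknown means. We add a limit of $V$ slots on waiting, so that a job is lost when every queue is full. The *cost of learning* is the payoff that the best policy loses over $T$ slots against an informed platform with the same limit, averaged over independent uniform mean rewards. Suppose that demand is below capacity, that no nonempty set of job types has an integer total arrival rate, and that some type has rate below $J-1$. We prove that the cost of learning is $\Theta(\min\{V,\log T\}\log T)$ for all large $T$ and all $V$ above a constant, including the original model $V=\infty$. Thus the cost grows linearly with the permitted wait, until that wait reaches order $\log T$. The lower bound holds even when rewards are revealed at assignment, while the upper bound uses only completed services. Late feedback therefore changes the cost by at most a constant factor. The dependence on $V$ comes from overflow, which explores poor matches for free and becomes exponentially rare as $V$ grows.

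*Key words*: service platforms; matching; queueing; Bayesian regret; lower bounds; free exploration

## 1. Introduction

Many platforms commit a customer to a provider at the moment of booking and find out only later whether the match was good. An online clinic is an example. If it lets patients wait longer, it can send more of them to the physicians it believes to be most suitable. It is less clear what longer waits do to its ability to learn who those physicians are.

Sun and Zhao (2023) model such a platform as a queueing system with $I$ job types and $J$ servers. Their algorithm has a parameter $V$ that keeps mean queue lengths below $V+1$, and they bound its regret against a fluid benchmark by

$$O\big(T/V+\sqrt{T\log T}+V(\log T)^{3/2}+V\big).$$

They attribute the third term to late feedback and conclude that queueing delays slow down learning. An upper bound for one algorithm leaves three questions open. Must the cost of learning grow with the queues? If so, at what rate? And is late feedback the reason?

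To isolate the effect, we make $V$ a hard limit on waiting and compare the learner with the best informed policy under the same limit. We also average over mean rewards drawn independently and uniformly from $[0,1]$, which is how Sun and Zhao generate their synthetic instances.

Our main result (Theorem 2) is that the resulting cost of learning has order

$$\min\{V,\log T\}\cdot\log T .$$

This holds when $V$ and $T$ exceed constants, total demand is below $J$, no nonempty set of types has an integer total rate, and some type has rate below $J-1$. When $I,J\ge2$, almost every stable arrival vector qualifies. The implied constants depend on $I$, $J$ and the arrival rates.

Under these conditions, a cost linear in $V$ is unavoidable up to $V$ of order $\log T$, and its coefficient has order $\log T$. Beyond that point the order stops growing. In the model without a limit, the best average regret against the fluid benchmark has order $\log^2T$. None of these orders changes if feedback is instantaneous.

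For intuition, take one lightly loaded job type and two servers. An informed platform sends jobs to the better server until its queue is full. The worse server then receives overflow at a rate $\rho$ that is exponentially small in $V$. A learner obtains these samples for free, since the benchmark makes the same assignments. If the rewards differ by $\delta$, free samples correct a wrong belief only after about $1/(\rho\delta^2)$ slots. Insuring against such a long error costs about $\log(1/\rho)/\delta$. Averaging over $\delta$ suggests a cost of $V\log T$.

This heuristic treats the overflow rate as given. In general it is chosen by the optimal policy of a control problem with $(V+1)^J$ states, and the rate at which a job-server pair is used may move through many scales as the rewards vary. Our proofs need no description of that policy. They show that the cost of each doubling of a pair's sample size is governed by the total increase of the *logarithm* of its usage rate. This increase is at most of order $V$ for every pair, and reaches that order for at least one.

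Section 2 discusses related work, and Section 3 defines the model. Sections 4 and 5 give the algorithm and its guarantee. Section 6 gives the lower bound, and Section 7 concludes. Proofs are in the e-companion.

## 2. Literature Review

Three lines of work are relevant.

The first concerns learning rewards in queueing systems. Hsu et al. (2022) and Liu et al. (2020) combine optimistic estimates with congestion control, and Sun and Zhao (2023) study the feedback delays created by server-side queues. Fu and Modiano (2023) obtain polylogarithmic instance-dependent regret for parallel servers. For skill-based queues, van Kempen et al. (2024) prove a logarithmic lower bound and a polylogarithmic upper bound. These papers use static benchmarks. Against a dynamic benchmark, Weber et al. (2024) prove an upper bound of order $S\log T+\sqrt{mT\log T}$ for admission control with buffer size $S$ and $m$ classes. We know of no earlier matching bounds on how the cost of learning rewards depends on a waiting limit.

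The second concerns free exploration. Stahlbuhk et al. (2021) learn service rates during idle periods. The closest antecedent of our mechanism is the work of Degenne et al. (2018). They give a bandit player extra observations with frequency $\epsilon$ and show that an arm with gap $\delta$ then costs about $\log(1/\epsilon)/\delta$. The heuristic in Section 1 is their formula. Their free observations arrive at an exogenous rate. In our model the sampling rates are coupled decisions, and the benchmark itself changes with the limit.

The third concerns Bayesian regret. Lai (1987) proved the $\log^2T$ law for classical bandits, and Atsidakou et al. (2023) gave finite-time upper bounds. Our Proposition 4, which treats large $V$, adapts Lai's argument. The main new ingredients are Propositions 1–3 and Lemma 5.

We also borrow several devices. Epochs based on doubling counts follow Jaksch et al. (2010). Optimism in posterior expectation appears in O'Donoghue (2021). Dudík et al. (2015) use equilibria of skew-symmetric games in dueling bandits. Reversing the drift at the middle of a buffer to make losses exponentially small follows Neely (2006); see Banerjee et al. (2018) for related exponential bounds.

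## 3. Model

In each slot $t=1,\dots,T$, there are $A_i(t)$ arrivals of type $i\in\{1,\dots,I\}$. These counts are independent Poisson variables with means $\lambda_i>0$. Write $\boldsymbol\lambda=(\lambda_i)$. We assume throughout that $\lambda:=\sum_i\lambda_i<J$. Each server completes one job per slot, in order of assignment, and the system starts empty.

Let $V\in\{1,2,\dots,\infty\}$ be the waiting limit, and let $Q_j(t)$ be the queue length of server $j$ at the start of slot $t$. After seeing the arrivals, the platform assigns $\Gamma_{ij}(t)$ jobs of type $i$ to server $j$, subject to

$$\sum_j\Gamma_{ij}(t)\le A_i(t),\qquad Q_j(t)+\sum_i\Gamma_{ij}(t)\le V+1. \tag{1}$$

A job may be left unassigned, and is then lost, only if the second constraint is tight at every server. The queues evolve by

$$Q_j(t+1)=\Big(Q_j(t)+\sum_i\Gamma_{ij}(t)-1\Big)^+.$$

For $V=\infty$ these are the dynamics of Sun and Zhao.

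We write $a=(i,j)$ for a pair and $d=IJ$ for the number of pairs. The $k$th job assigned to $a$ earns $X_{a,k}$. Given the matrix $r\in[0,1]^d$, these are independent Bernoulli variables with means $r_a$, independent of the arrivals. A reward is observed when its job is completed.

Let $B$ be the matrix of completions up to time $T$. The payoff of a policy $\Pi$ is $R^\Pi(T;r)=\mathbb E[r\cdot B]$. An informed platform earns $R^*(T,V;r)=\sup_\Pi R^\Pi(T;r)$. Define

$$\mathrm{Reg}^\Pi(T,V)=\int_{[0,1]^d}\big(R^*(T,V;r)-R^\Pi(T;r)\big)\,dr,\qquad \mathcal C(T,V)=\inf_\Pi \mathrm{Reg}^\Pi(T,V).$$

Policies may randomize and may use $\boldsymbol\lambda$, $V$ and $T$. Let $\mathcal C_0(T,V)\le\mathcal C(T,V)$ be the same infimum when each reward is revealed at assignment. The letters $c$ and $C$ denote positive constants that depend only on $I$, $J$ and $\boldsymbol\lambda$ and may change from line to line.

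Suppose now that $V<\infty$. A *rule* chooses $\Gamma(t)$ deterministically from $Q(t)$ and the numbers $\min\{A_i(t),J(V+1)\}$, which together determine the feasible assignments. There are finitely many rules. Under each of them the empty state is reachable from every state, so each has a unique steady-state matrix $x$ of assignment rates. Let $\mathcal X$ be the finite set of these matrices, and put

$$g(z)=\max_{x\in\mathcal X}z\cdot x,\qquad z\in\mathbb R^d .$$

**Lemma 1.** *Let $V<\infty$.*

*(i) Every $x\in\mathcal X$ satisfies $e^{-CV}\le x_a\le1$ for all $a$.*

*(ii) For every $z\ge0$ there is a function $h_z$ on $\{0,\dots,V\}^J$ with $\max h_z-\min h_z\le CV\|z\|_\infty$ and*

$$g(z)+h_z(q)=\mathbb E\max_{\Gamma}\{z\cdot\Gamma+h_z(q^+)\}.$$

*The expectation is over one slot's arrivals, $\Gamma$ ranges over feasible assignments in state $q$, and $q^+$ is the next state.*

Part (i) says that no rule can avoid exploring. We call a rule that attains the maximum in part (ii) *$z$-optimal*.

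Let $\mathcal H_t$ be generated by $r$, all the $X_{a,k}$, the policy's random seed, and the arrivals up to slot $t$. For any policy, define

$$\ell_t(z)=g(z)+h_z(Q(t))-\mathbb E\big[z\cdot\Gamma(t)+h_z(Q(t+1))\mid\mathcal H_{t-1}\big].$$

This loss is nonnegative, and it vanishes when a $z$-optimal rule is used.

Let $\sigma\le\sigma'\le T$ be stopping times, let $\tau=\sigma'-\sigma$, and let $N$ be the matrix of assignments in slots $\sigma+1,\dots,\sigma'$. Telescoping shows that, for any initial state and any $\mathcal H_\sigma$-measurable $z\ge0$,

$$\Big|\,\mathbb E\Big[g(z)\tau-z\cdot N-\sum_{t=\sigma+1}^{\sigma'}\ell_t(z)\,\Big|\,\mathcal H_\sigma\Big]\Big|\le CV\|z\|_\infty. \tag{2}$$

At most $JV$ assigned jobs are unfinished at the horizon, so (2) gives

$$|R^*(T,V;r)-Tg(r)|\le CV. \tag{3}$$

## 4. Main Algorithm

The algorithm, defined for $V<\infty$, repeats three steps. It forms a posterior, adds a bonus to each posterior mean, and follows an optimal rule for the adjusted rewards.

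The main design question is the size of the bonus. A mistake that lowers the usage of a pair by a factor $e^m$ takes about $e^m$ times longer to detect, so we guard against it with about $\sqrt m$ standard errors. The confidence level thus depends on the two plans being compared.

Let $x^*(r)\in\mathcal X$ maximize $r\cdot x$, with ties broken in a fixed order, and let $\Delta(x,r)=g(r)-r\cdot x$. For a sample size $n_a$ and an estimate $\bar r_a$, define

$$\beta_a(r)=\max_{x\in\mathcal X}\frac1{x_a}\left\{2\big(x_a-x_a^*(r)\big)\left(\bar r_a-r_a+\sqrt{\frac{|\log(x_a/x^*_a(r))|}{n_a}}\right)-\frac{\Delta(x,r)}d\right\}. \tag{4}$$

Taking $x=x^*(r)$ shows that $\beta_a(r)\ge0$.

> **Algorithm 1.**
>
> *Initialization.* Send each job to a shortest queue, breaking ties uniformly at random, until every pair has $V$ completions. Then repeat the following steps. Each repetition is an *epoch*.
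>
> *Step 1.* For each $a$, let $n_a$ be the largest of $V,2V,4V,\dots$ that does not exceed the number of completions of $a$. Let $\mu$ be the posterior of $r$ given the first $n_a$ rewards of each pair $a$. Its mean is $\bar r_a=(1+\sum_{k\le n_a}X_{a,k})/(n_a+2)$.
>
> *Step 2.* Set $b_a=\int\beta_a(r)\,\mu(dr)$ for each $a$.
>
> *Step 3.* Follow a $(\bar r+b)$-optimal rule, queueing simultaneous assignments in order of type, until some pair $a$ reaches $2n_a$ completions.

The algorithm does not use $T$. Its purpose is to show what is attainable, and we make no claim that it is computationally efficient.

## 5. Analysis of the Main Algorithm

The bonus has two properties. First, it is large enough to make the adjusted rewards optimistic on average.

**Proposition 1.** *In every epoch, $g(\bar r+b)\ge\int g\,d\mu$.*

Second, its mean decays like $1/n$ and depends only logarithmically on the smallest usage rate.

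**Proposition 2.** *Let $\rho=\min_{x\in\mathcal X,\,a}x_a$, and let $r$ be uniform on $[0,1]^d$. Let $\beta_a^{(n)}$ be the value of (4) at the true $r$, computed from the first $n\ge1$ rewards of $a$. Then*

$$\mathbb E\,\beta^{(n)}_a\le \frac{C\log(1/\rho)}{n}\le\frac{CV}n .$$

A pair receives $O(n)$ assignments while its sample size is $n$, so each doubling costs $O(V)$. By (2), changing rules has a cost of the same order. This leads to the following guarantee.

**Theorem 1.** *Suppose $\lambda<J$. For all finite $V\ge1$ and all $T\ge2$, Algorithm 1 satisfies $\mathrm{Reg}(T,V)\le CV\log T$.*

## 6. A Matching Lower Bound

We use two conditions on the arrival rates.

**Assumption 1.** No nonempty set of job types has an integer total arrival rate.

**Assumption 2.** $\min_i\lambda_i<J-1$.

Assumption 1 removes finitely many hyperplanes. Assumption 2 is automatic when $I,J\ge2$, since then $\min_i\lambda_i<J/2$.

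The fluid benchmark of Sun and Zhao is $Tf(r)$, where

$$f(r)=\max\Big\{r\cdot x:\ x\ge0,\ \sum_jx_{ij}=\lambda_i,\ \sum_ix_{ij}\le1\Big\}. \tag{5}$$

Because $\lambda<J$, any nonnegative matrix with row sums at most $\lambda_i$ and column sums at most 1 can be increased to a feasible point. Hence $g(r)\le f(r)$ and $R^*(T,V;r)\le Tf(r)$ for $r\in[0,1]^d$. The next two lemmas show that these inequalities are nearly tight when $V$ is large.

**Lemma 2.** *Under Assumption 1, $f(r)-g(r)\le Ce^{-cV}$ for all finite $V$ and all $r\in[0,1]^d$.*

**Lemma 3.** *Under Assumption 1 there is a constant $C_0\ge1$ such that the following hold for $T\ge2$, $V_T:=\lceil C_0\log T\rceil$ and $V_T\le V\le\infty$.*

*(i) $R^*(T,V;r)\ge Tf(r)-C\log T$ for all $r\in[0,1]^d$.*

*(ii) $\mathcal C(T,V)\le\mathcal C(T,V_T)+C\log T$.*

One unknown reward suffices for the lower bound. Fix a type $i$ with $\lambda_i<J-1$, and let $a=(i,1)$. Write $r=(s,r_{-a})$ with $s=r_a$. Let $c_0$ be the smallest positive entry of any vertex of the feasible set of (5).

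**Lemma 4.** *Under Assumption 2, for each $r_{-a}\in[0.45,0.55]^{d-1}$ there is $s^*\in[0.1,0.9]$ such that $f(s,r_{-a})$ is constant for $s\le s^*$ and has slope at least $c_0$ for $s>s^*$.*

By Lemma 2, the informed usage rate of $a$ rises from $e^{-cV}$ to a constant near $s^*$. We do not know whether it does so in one jump or in many. The next lemma gives the same lower bound on the price of uncertainty in every case.

**Lemma 5.** *Let $H$ be convex on $\mathbb R$ with positive right derivative $w$. Let $s^*\in[0.1,0.9]$ and $n^{-1/2}\le\eta\le0.02$. For each grid point $\bar s=(k+1)/(n+2)$ with $0\le k\le n$, define $\gamma(\bar s)$ by*

$$H(\bar s+\gamma(\bar s))=\mathbb E\,H(S),\qquad S\sim\mathrm{Beta}(k+1,n-k+1).$$

*Then $0\le\gamma(\bar s)\le1-\bar s$, and for an absolute constant $c>0$,*

$$\sum_{\bar s\in(s^*-3\eta,\,s^*+\eta]}\gamma(\bar s)\ \ge\ c\min\Big\{\log\frac{w(s^*+\eta)}{w(s^*-\eta)},\ n\eta^2\Big\}.$$

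In the application, $\gamma$ is the price per sample paid by a learner that holds at most $n$ samples. Summing over geometrically increasing $n$ gives the bound for small limits.

**Proposition 3.** *Under Assumptions 1 and 2 there are constants $V_0,T_0$ such that $\mathcal C_0(T,V)\ge cV\log T$ whenever $T\ge T_0$ and $V_0\le V\le V_T$.*

For large limits, a classical testing argument applies.

**Proposition 4.** *Under Assumptions 1 and 2, $\mathcal C_0(T,V)\ge c\log^2T$ for all sufficiently large $T$ and all $V_T\le V\le\infty$.*

Theorem 1 and Proposition 3 cover $V\le V_T$. Theorem 1, Lemma 3(ii) and Proposition 4 cover $V\ge V_T$. Together they prove our main result.

**Theorem 2.** *Suppose $\lambda<J$ and Assumptions 1 and 2 hold. There are positive constants $c,C,V_0,T_0$, depending only on $I$, $J$ and $\boldsymbol\lambda$, such that for all $T\ge T_0$ and $V_0\le V\le\infty$,*

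$$c\min\{V,\log T\}\log T\ \le\ \mathcal C_0(T,V)\ \le\ \mathcal C(T,V)\ \le\ C\min\{V,\log T\}\log T .$$

By Lemma 3(i), the order $\log^2T$ at $V=\infty$ also holds for the average regret against $Tf(r)$. Since $R^*-R^\Pi$ is nonnegative for every $r$, Theorem 2 also extends, with different constants, to any prior density on $[0,1]^d$ that is bounded above and away from zero.

## 7. Concluding Remarks

Under Assumptions 1 and 2, the average cost of learning grows linearly with the waiting limit and levels off at order $\log^2T$. This supports the view of Sun and Zhao that long queues make learning more expensive, but faster feedback would not remove the effect. The result concerns the gap between an informed and an uninformed platform. It does not say that a tighter limit raises the payoff of either.

Several questions remain. Theorem 1 covers integer arrival rates, such as those in the main experiment of Sun and Zhao, but our lower bound does not. We have not determined the leading constant or its dependence on $I$ and $J$. It would also be useful to know whether a computationally simple policy attains the optimal order.

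## References

Atsidakou A, Kveton B, Katariya S, Caramanis C, Sanghavi S (2023) Finite-time logarithmic Bayes regret upper bounds. *NeurIPS*. arXiv:2306.09136.

Banerjee S, Kanoria Y, Qian P (2018) State dependent control of closed queueing networks with application to ride-hailing. arXiv:1803.04959.

Degenne R, Garcelon E, Perchet V (2018) Bandits with side observations: Bounded vs. logarithmic regret. *UAI*. arXiv:1807.03558.

Dudík M, Hofmann K, Schapire RE, Slivkins A, Zoghi M (2015) Contextual dueling bandits. *COLT*.

Fu X, Modiano E (2023) Optimal routing to parallel servers with unknown utilities—multi-armed bandit with queues. *IEEE/ACM Transactions on Networking*.

Hsu WK, Xu J, Lin X, Bell MR (2022) Integrated online learning and adaptive control in queueing systems with uncertain payoffs. *Operations Research* 70(2).

Jaksch T, Ortner R, Auer P (2010) Near-optimal regret bounds for reinforcement learning. *Journal of Machine Learning Research* 11.

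Lai TL (1987) Adaptive treatment allocation and the multi-armed bandit problem. *Annals of Statistics* 15(3).

Lattimore T, Szepesvári C (2020) *Bandit Algorithms* (Cambridge University Press).

Liu X, Li B, Shi P, Ying L (2020) POND: Pessimistic-optimistic online dispatching. arXiv:2010.09995.

Neely MJ (2006) Super-fast delay tradeoffs for utility optimal fair scheduling in wireless networks. *IEEE Journal on Selected Areas in Communications* 24(8).

O'Donoghue B (2021) Variational Bayesian reinforcement learning with regret bounds. *NeurIPS*.

Puterman ML (1994) *Markov Decision Processes* (Wiley).

Stahlbuhk T, Shrader B, Modiano E (2021) Learning algorithms for minimizing queue length regret. *IEEE Transactions on Information Theory*. arXiv:2005.05206.

Sun X, Zhao J (2023) Congestion-aware matching and learning for service platforms. Working paper.

van Kempen S, Sanders J, Sloothaak F, Wolf MG (2024) Learning payoffs while routing in skill-based queues. arXiv:2412.10168.

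Weber L, Bušić A, Zhu J (2024) Reinforcement learning and regret bounds for admission control. arXiv:2406.04766.

## E-Companion

We write $|Q|$ for the total queue length.

### Proof of Lemma 1

(i) In steady state a server receives at most one job per slot on average, so all column sums of $x$ are at most 1.

Suppose that each of $V+1$ consecutive slots brings exactly $2J$ jobs, all of type $i$. This has probability at least $e^{-CV}$. In each such slot, $|Q(t+1)|\ge\min\{|Q(t)|+J,JV\}$. After $V$ slots all queues therefore equal $V$, and in the last slot every server receives a type $i$ job. Hence $x_{ij}\ge e^{-CV}$.

(ii) In a finite Markov decision process in which every deterministic stationary policy has one recurrent class, the average-reward optimality equation has a solution. Its constant is the largest gain of such a policy (Puterman 1994, §8.4). It remains to bound the range of $h=h_z$.

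Let $q\le q'$. Run a $z$-optimal rule from $q'$. Let a second system, started from $q$, copy its assignments and also accept any further jobs that it is obliged to accept. Further jobs are available only when the first system is completely full, so the second system stays below the first.

Let $\sigma$ be the number of slots until the first system is empty. It has finite mean, and the second system is then empty too. Write $\Gamma'$ and $\Gamma\ge\Gamma'$ for the assignments in the two systems. Optional stopping gives

$$h(q')-h(0)=\mathbb E\sum_{t\le\sigma}\big(z\cdot\Gamma'(t)-g(z)\big)\le\mathbb E\sum_{t\le\sigma}\big(z\cdot\Gamma(t)-g(z)\big)\le h(q)-h(0).$$

The range of $h$ is therefore $h(0)-h(V\mathbf 1)$.

From $V\mathbf1$, send each job to a shortest queue. The queue lengths then differ by at most one, so

$$|Q(t+1)|\le\Big(|Q(t)|+\sum_iA_i(t)-J\Big)^+. \tag{EC.1}$$

By Wald's identity, the system empties in mean time at most $J(V+1)/(J-\lambda)$. Rewards are nonnegative and $g(z)\le J\|z\|_\infty$, so optional stopping gives $h(0)-h(V\mathbf1)\le CV\|z\|_\infty$. $\square$

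### Proof of Proposition 1

For $x,x'\in\mathcal X$, put

$$M(x,x')=\sum_a(x_a-x'_a)\Big(\bar r_a+\sqrt{|\log(x_a/x'_a)|/n_a}\Big).$$

This matrix is skew-symmetric. By the minimax theorem, there is a distribution $\nu$ on $\mathcal X$ with $\sum_x\nu(x)M(x,x')\ge0$ for every $x'$. Let $\bar x$ be its mean.

For any $r$ and $x$, multiplying the inequality implicit in (4) by $x_a$ and summing over $a$ gives

$$\beta(r)\cdot x\ \ge\ 2\big(M(x,x^*(r))+\Delta(x,r)\big)-\Delta(x,r).$$

Averaging over $\nu$ yields $\beta(r)\cdot\bar x\ge g(r)-r\cdot\bar x$. Since $\bar x$ does not depend on $r$, integration against $\mu$ gives

$$\int g\,d\mu\le(\bar r+b)\cdot\bar x\le g(\bar r+b).\qquad\square$$

### Proof of Proposition 2

Fix $r_{-a}$. Let $w$ be the right derivative of the convex function $s\mapsto g(s,r_{-a})$ on $\mathbb R$. It is a nondecreasing step function with values in $[\rho,1]$. Thus $U=\log w$ has total increase at most $L=\log(1/\rho)$. For all but finitely many $s=r_a$, we have $y^*:=x_a^*(r)=w(s)$.

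Let $x\in\mathcal X$, $y=x_a$ and $\Delta=\Delta(x,r)$. Since $g(s\pm\delta,r_{-a})\ge r\cdot x\pm\delta y$, convexity gives

$$\Delta\ge\delta\big(y-w(s+\delta)\big),\qquad \Delta\ge\delta\big(w(s-\delta)-y\big)\qquad(\delta\ge0). \tag{EC.2}$$

Put $Z=\sqrt n\,|\bar r_a-s|$, $\theta_0=4dZ/\sqrt n$, $\kappa=17d/\sqrt n$, and

$$F(s)=\sup_{\delta\ge0}\Big\{\kappa\sqrt{U(s+\delta)-U(s)}-\delta\Big\}\ge0.$$

We claim that

$$d\,\beta_a^{(n)}\le2\theta_0e^{Z^2}\big(U(s+2\theta_0)-U(s-2\theta_0)\big)+F(s). \tag{EC.3}$$

We may assume that $\beta_a^{(n)}>0$. Let $x$ attain the maximum in (4), so that $y\ne y^*$, and put $m=|\log(y/y^*)|$.

*Case 1: $y<y^*$.* The expression in braces in (4) is at most

$$2(y^*-y)(Z-\sqrt m)/\sqrt n-\Delta/d.$$

Its positivity implies $m<Z^2$ and $\Delta<\theta_0(y^*-y)$. By (EC.2) with $\delta=2\theta_0$, we get $w(s-2\theta_0)<(y+y^*)/2$. Hence

$$U(s)-U(s-2\theta_0)\ge1-\frac{w(s-2\theta_0)}{y^*}>\frac{y^*-y}{2y^*}.$$

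Also $d\,\beta_a^{(n)}\le\theta_0(y^*-y)/y\le\theta_0e^{Z^2}(y^*-y)/y^*$. This proves (EC.3) in this case.

*Case 2: $y>y^*$.* Put $\theta=2d(Z+\sqrt m)/\sqrt n$. The expression in braces is at most $(\theta(y-y^*)-\Delta)/d$. Therefore

$$\Delta<\theta(y-y^*),\qquad d\,\beta_a^{(n)}\le\theta(1-e^{-m})\le\theta\min\{1,m\}.$$

By (EC.2) with $\delta=2\theta$, we get $w(s+2\theta)>(y+y^*)/2\ge\sqrt{yy^*}$. Hence

$$m<2\big(U(s+2\theta)-U(s)\big).$$

If $m\le Z^2$, then $\theta\le\theta_0$, and $\theta m$ is at most the first term of (EC.3). If $m>Z^2$, then

$$3\theta\le12d\sqrt{m/n}\le\kappa\sqrt{U(s+2\theta)-U(s)},$$

so $\theta\le F(s)$. This proves the claim.

We now average the two terms of (EC.3). The estimate $\bar r_a$ is within $1/(n+2)$ of the sample mean, so Hoeffding's inequality gives $\mathbb P(Z>1+u\mid r)\le2e^{-2u^2}$ for $u\ge0$. The first term is nondecreasing in $Z$. We may therefore replace $Z$ by a stochastically larger variable that is independent of $r$ and obeys the same tail bound. Since

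$$\int_{\mathbb R}\big(U(s+2\theta_0)-U(s-2\theta_0)\big)\,ds\le4\theta_0L,$$

the first term has mean at most $8L\,\mathbb E[\theta_0^2e^{Z^2}]\le CL/n$.

For the second term, define $\phi\ge0$ by moving from right to left. It is zero to the right of all jumps of $U$. It decreases at unit speed while positive. At a jump of $U$ of size $m'$, its square increases by $\kappa^2m'$. Eventually $\phi$ returns to zero, so the total decrease of $\phi^2$ equals its total increase. This gives $\int2\phi\le\kappa^2L$.

Fix $s$ and $\delta$, and let $u$ move from $s+\delta$ down to $s$. The nonnegative quantity $\phi(u)+s+\delta-u$ never decreases. Its square increases by at least $\kappa^2m'$ at each jump of size $m'$ in $(s,s+\delta]$. Consequently

$$\phi(s)+\delta\ge\kappa\sqrt{U(s+\delta)-U(s)}.$$

Thus $F\le\phi$ and $\int F\le\kappa^2L/2\le CL/n$. Finally, $L\le CV$ by Lemma 1(i). $\square$

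### Proof of Theorem 1

By (3) and the bound $JV$ on unfinished jobs, it suffices to bound $\mathbb E\sum_{t\le T}(g(r)-r\cdot\Gamma(t))$.

During initialization, visits to the empty state divide time into independent, identically distributed cycles. Their mean length is at most $C$ by (EC.1). With probability $\lambda_ie^{-\lambda}/J$, a cycle consists of a single type $i$ job that is served at $j$. The expected number of cycles needed is therefore at most $CV$. By Wald's identity and $g(r)\le J$, initialization contributes at most $CV$.

There are at most $k_{\max}=1+d\log_2T$ epochs. Let $\tau_k$ and $N_k$ be the length and assignment matrix of epoch $k$, truncated at the horizon, and let $b_k$ be its bonus. Set these to zero if the epoch does not occur.

Let $\mathcal F_k$ contain the earlier arrivals and decisions, together with the rewards used in Step 1. Decisions never depend on other rewards, so the conditional law of $r$ given $\mathcal F_k$ is $\mu$. Given $\mathcal F_k$, the pair $(\tau_k,N_k)$ depends only on future arrivals and is independent of $r$. Proposition 1 and (2), with $z=\bar r+b_k$, give

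$$\mathbb E[g(r)\tau_k-r\cdot N_k\mid\mathcal F_k]\le\mathbb E[b_k\cdot N_k\mid\mathcal F_k]+CV\Big(1+\sum_ab_{k,a}\Big). \tag{EC.4}$$

In an epoch that occurs, $b_{k,a}=\mathbb E[\beta_a^{(n_a)}\mid\mathcal F_k]$. Conditional independence then gives $\mathbb E[b_{k,a}N_{k,a}]=\mathbb E[\beta_a^{(n_a)}N_{k,a}]$.

While $n_a=n$, pair $a$ receives at most $2n+V\le3n$ assignments in total. Let $n$ range over those of $V,2V,4V,\dots$ that are at most $T$. Proposition 2 yields

$$\mathbb E\sum_kb_{k,a}N_{k,a}\le\sum_n3n\,\mathbb E\beta_a^{(n)}\le CV\log T$$

and

$$\mathbb E\sum_kb_{k,a}\le k_{\max}\sum_n\frac{CV}n\le C\log T.$$

Summing (EC.4) over the epochs completes the proof. $\square$

### Proof of Lemma 2

We first record a consequence of Assumption 1.

**Lemma EC.1.** *Suppose Assumption 1 holds. Let $x$ be a vertex of the feasible set of (5), and let $K$ be the set of servers with $\sum_ix_{ij}=1$. For each $(\alpha,y)\in\mathbb R^I\times\mathbb R^K$, exactly one matrix $\Psi(\alpha,y)$ vanishes outside the support of $x$, has row sums $\alpha$, and has column sums $y$ on $K$. The map $\Psi$ is linear.*

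*Proof.* If two such matrices existed, then $x$ could be perturbed in both directions by a small multiple of their difference. This is impossible at a vertex.

For existence, view the support as a bipartite graph. Every component that contains a job type contains a server outside $K$, since otherwise its types would have an integer total rate. So every type, and every server in $K$, has a path to a server outside $K$. Alternately adding and subtracting along this path changes the prescribed sum at its starting node and no other prescribed sum. This proves existence, and linearity follows from uniqueness. $\square$

Let $x$ be an optimal vertex for $r$. There are finitely many vertices, so the constants below are uniform in $r$. Choose $\delta\in(0,1)$ so that, for all $\omega\in\{-1,1\}^K$, the matrix $\Psi(\boldsymbol\lambda,\mathbf1+\delta\omega)$ is nonnegative and has column sums at most $1-\delta$ outside $K$.

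Start every queue at $\lfloor V/2\rfloor$ and ignore the limit for the moment. In each slot, take $\omega_j=1$ if $Q_j<V/2$ and $\omega_j=-1$ otherwise. Route jobs independently in the proportions given by the corresponding matrix.

Given the past, the input to server $j$ is Poisson with mean at most 2. The mean is at most $1-\delta$ if $Q_j\ge V/2$. It equals $1+\delta$ if $j\in K$ and $Q_j<V/2$. Hence, for a small constant $\theta>0$,

$$\mathbb E\big[e^{\theta(Q_j(t+1)-V/2)}\mid Q(t)\big]\le(1-c)\,e^{\theta(Q_j(t)-V/2)}+C.$$

For $j\in K$ the same holds with $-\theta$ in place of $\theta$. These exponential moments therefore remain bounded.

Let $\tau=\lceil e^{\theta V/4}\rceil$. Let $\mathcal E$ be the event that, through time $\tau+1$, no queue exceeds $V$ and no queue in $K$ is empty. Markov's inequality and a union bound give $\mathbb P(\mathcal E^c)\le Ce^{-\theta V/4}$.

A feasible policy can follow this routing until it would violate (1). Let $N$ be its assignment matrix and $A$ the vector of total arrivals over $\tau$ slots. On $\mathcal E$ we have $N=\Psi(A,y)$ with $|y_j-\tau|\le V$. The variable $r\cdot\Psi(A,\tau\mathbf1)$ has mean $\tau f(r)$ and second moment at most $C\tau^2$. Since $r\cdot N\ge0$, the Cauchy–Schwarz inequality gives

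$$\mathbb E[r\cdot N]\ge\tau f(r)-CV-C\tau\sqrt{\mathbb P(\mathcal E^c)}.$$

By (2), the left side is at most $\tau g(r)+CV$. Dividing by $\tau$ proves the lemma. $\square$

### Proof of Lemma 3

Consider any policy for the limit $V_T$, and suppose that it loses a job in slot $t$. Let $t'<t$ be the last slot in which some server was idle, with $t'=0$ if there is none. Then $|Q(t'+1)|\le(J-1)V_T$ and $|Q(t+1)|=JV_T$. All servers work in slots $t'+1,\dots,t$, so these slots bring at least $J(t-t')+V_T$ jobs.

Choose $\theta>0$ with $\lambda(e^\theta-1)\le J\theta$. A Chernoff bound and a union bound over $(t',t)$ show that some job is lost with probability at most $T^2e^{-\theta V_T}$. This is at most $1/T$ if $C_0$ is large.

Before its first loss, the policy is feasible for every limit $V\ge V_T$. Continuing with arbitrary feasible decisions gives a policy for $V$ whose payoff is smaller by at most $J$, for every $r$.

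For large $C_0$, Lemma 2 and (3) give $R^*(T,V_T;r)\ge Tf(r)-C\log T$. Applying the conversion to informed policies proves (i). Applying it to learning policies, and using $R^*(T,V;r)\le Tf(r)$, proves (ii). $\square$

### Proof of Lemma 4

Let $s=0.1$, and suppose that an optimal $x$ has $x_a>0$. Since $\lambda_i<J-1$, some server $j\ne1$ has spare capacity or serves a type $i'\ne i$. Move a small amount of type $i$ from server 1 to server $j$. If $j$ has no spare capacity, move the same amount of type $i'$ in the other direction. The gain per unit is at least $0.45-0.1-0.1>0$, a contradiction.

Let $s=0.9$, and suppose that an optimal $x$ has $x_a=0$. Move a small amount of type $i$ to server 1, exchanging it for another type if that server is saturated. The gain per unit is at least $0.9-0.55-0.1>0$, again a contradiction.

The function $f(\cdot,r_{-a})$ is convex and piecewise linear. Its slopes are entries $x_a$ of optimal vertices, so each is zero or at least $c_0$. The lemma follows. $\square$

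### Proof of Lemma 5

The bounds on $\gamma$ follow from Jensen's inequality and the strict monotonicity of $H$. All constants in this proof are absolute.

Put $U=\log w$ and $v_0=n^{-1/2}$. Let $u\in(s^*-\eta,s^*+\eta]$, and let $v\le\eta$ be one of the scales $v_0,2v_0,4v_0,\dots$. Let $\mathcal W(u,v)$ be the set of grid points in $(u-2v,\,u-\tfrac32v]$. It lies in $(s^*-3\eta,s^*+\eta]$ and has at least $nv/4$ elements. Call $v$ *good for $u$* if $\min_{\mathcal W(u,v)}\gamma\le v/2$.

Suppose that $v$ is good for $u$. Let $\bar s=(k+1)/(n+2)$ attain the minimum, and write $\gamma=\gamma(\bar s)$. We first show that

$$U(u)-U(u-v)\le\log\Big(1+C\frac{\gamma}{v_0}e^{Cnv^2}\Big). \tag{EC.5}$$

Let $\hat s=k/n$, so that $|\hat s-\bar s|\le v_0$. The density of $S$ is $p(s)=p(\hat s)e^{-n\,\mathrm{kl}(\hat s,s)}$, where $\mathrm{kl}$ is the Bernoulli relative entropy. Recall that

$$2(\hat s-s)^2\le\mathrm{kl}(\hat s,s)\le\frac{(\hat s-s)^2}{s(1-s)}.$$

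The first inequality gives $p(\hat s)\ge c\sqrt n$. The second then gives $p(s)\ge c\sqrt n\,e^{-Cnv^2}$ on $[u,u+v_0]\subset[0.08,0.94]$. Hence

$$\mathbb E(S-u)^+\ge c\,v_0\,e^{-Cnv^2}.$$

Put $u'=\bar s+\gamma$, so that $u'\le u-v$. By convexity,

$$H(S)\ge H(u')+w(u')(S-u')+\big(w(u)-w(u')\big)(S-u)^+.$$

Taking expectations gives $\gamma\,w(u')\ge(w(u)-w(u'))\,\mathbb E(S-u)^+$. Since $w(u')\le w(u-v)$, this proves (EC.5).

If some $u$ has no good scale, take the largest scale $v$, which exceeds $\eta/2$. Then $\sum_{\mathcal W(u,v)}\gamma\ge nv^2/8\ge n\eta^2/32$, and we are done.

Otherwise start at $u=s^*+\eta$. Take the smallest good scale $v$, replace $u$ by $u-v$, and repeat until $u\le s^*-\eta$. There are two kinds of step.

*Steps with $v=v_0$.* The minimum of $\gamma$ over $\mathcal W(u,v_0)$ is at most its average, so (EC.5) gives

$$U(u)-U(u-v)\le C\gamma/v_0\le C\sum_{\mathcal W(u,v_0)}\gamma.$$

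The sets used by these steps are disjoint, because successive values of $u$ differ by at least $v_0$.

*Steps with $v>v_0$.* Since $\gamma\le v/2$, the right side of (EC.5) is at most $Cnv^2$. The scale $v/2$ is not good, so $\sum_{\mathcal W(u,v/2)}\gamma\ge nv^2/32$. Therefore

$$U(u)-U(u-v)\le C\sum_{\mathcal W(u,v/2)}\gamma.$$

The sets used by these steps are disjoint, because $\mathcal W(u,v/2)\subset(u-v,u]$.

Each grid point is thus counted at most twice. Summing over the steps gives $U(s^*+\eta)-U(s^*-\eta)\le C\sum\gamma$, with the sum taken over the stated interval. $\square$

### Proof of Proposition 3

Fix a policy with instantaneous feedback. The box in Lemma 4 has probability $10^{-(d-1)}$, and $R^*-R^\Pi\ge0$ everywhere. It therefore suffices to prove the bound for each fixed $r_{-a}$ in the box, with $s$ uniform on $[0,1]$.

Put $\varepsilon=T^{-1/2}$ and $H(s)=g(s,r_{-a})+\varepsilon s$, and let $w$ be the right derivative of $H$. Let $\eta\le0.02$ be a constant to be chosen. Comparing derivatives with chords, Lemmas 2 and 4 give

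$$w(s^*-\eta)\le Ce^{-cV}/\eta+\varepsilon,\qquad w(s^*+\eta)\ge c_0-Ce^{-cV}/\eta.$$

Since $V\le V_T$, we also have $\varepsilon\le Ce^{-cV}$. So there is $c_1>0$, independent of $\eta$, such that

$$\log\frac{w(s^*+\eta)}{w(s^*-\eta)}\ge c_1V\qquad\text{for }V\ge V_0(\eta). \tag{EC.6}$$

Let $n$ be a power of 4 in $[T^{1/4},T^{1/2}]$. For $T\ge T_0(\eta)$ we have $n\ge4(V+2)$ and $n\eta^2\ge\max\{1,c_1V\}$. Define the clock

$$D(t)=\varepsilon t+\sum_{t'\le t}\Gamma_a(t').$$

It advances by at most $V+2\le n/4$ per slot, and $D(T)\ge n$. Let $\sigma$ and $\sigma'$ be the first times at which it reaches $n/4$ and $3n/4$. The periods $(\sigma,\sigma']$ for different $n$ are disjoint. With $\tau$ and $N$ as in (2),

$$N_a+\varepsilon\tau\ge n/4,\qquad D(\sigma')\le n.$$

The second inequality shows that, through slot $\sigma'$, the policy sees no reward of $a$ beyond $X_{a,1},\dots,X_{a,n}$. Given these $n$ rewards, $(\tau,N)$ is therefore independent of $s$.

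Let $\bar s$ be the posterior mean given these rewards. It is uniform on the $n+1$ grid points of Lemma 5. Put $\gamma=\gamma(\bar s)$ and $z=(\bar s+\gamma,r_{-a})\in[0,1]^d$. By the definition of $\gamma$, the posterior mean of $g(r)$ is $g(z)+\varepsilon\gamma$.

Let $\mathcal E$ be the event $\bar s\in(s^*-3\eta,s^*+\eta]$. Then $\mathbb P(\mathcal E)\le5\eta$, and both $\mathcal E$ and $z$ are $\mathcal H_0$-measurable. We use (2) at $r$, then conditional independence, and then (2) at $z$. Since all losses are nonnegative,

$$
\begin{aligned}
\mathbb E\sum_{t=\sigma+1}^{\sigma'}\ell_t(r)
&\ge\mathbb E\big[\mathbf1_{\mathcal E}\,(g(r)\tau-r\cdot N)\big]-CV\eta\\
&=\mathbb E\big[\mathbf1_{\mathcal E}\,\big(g(z)\tau-z\cdot N+\gamma(N_a+\varepsilon\tau)\big)\big]-CV\eta\\
&\ge\frac n4\,\mathbb E[\gamma\mathbf1_{\mathcal E}]-2CV\eta .
\end{aligned}
$$

By Lemma 5 and (EC.6), the first term in the last line is at least $c_2V$, with $c_2$ independent of $\eta$. Fix $\eta$ so small that $2C\eta\le c_2/2$.

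There are at least $c\log T$ admissible values of $n$. Hence $\mathbb E\sum_{t\le T}\ell_t(r)\ge cV\log T$. By (2) and (3), the average regret is at least this amount minus $CV$. Enlarging $T_0$ completes the proof. $\square$

### Proof of Proposition 4

Again fix a policy with instantaneous feedback, and fix $r_{-a}$ in the box. Put

$$\Phi(s)=Tf(s,r_{-a})-R^\Pi(T;(s,r_{-a}))\ge0.$$

By Lemma 3(i), it suffices to show that $\int_0^1\Phi\ge c\log^2T$.

Let $\delta\in[T^{-1/4},0.05]$, $r^\circ=(s^*,r_{-a})$ and $r^\pm=(s^*\pm\delta,r_{-a})$. Subscripts $\pm$ refer to the law under $r^\pm$. Here $N_a$ denotes the number of assignments to $a$ over the whole horizon.

All entries of $r^\circ$ are at least $0.1$. Increasing $\mathbb E_-B/T$ to a feasible point of (5) adds mass at least $\mathbb E_-[N_a-B_a]/T$. Hence

$$Tf(r^\circ)\ge r^\circ\cdot\mathbb E_-B+0.1\,\mathbb E_-[N_a-B_a].$$

Since $f(r^-)=f(r^\circ)$, it follows that

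$$\Phi(s^*-\delta)\ge\delta\,\mathbb E_-N_a. \tag{EC.7}$$

Next, let $A$ be the vector of total arrivals. Let $\Lambda$ be the maximum of $r^+\cdot y$ over matrices $y\ge0$ with row sums at most $A_i$ and column sums at most $T$. Then $\Lambda\ge r^+\cdot B$ on every sample path. Averaging the maximizers shows that $\mathbb E\Lambda\le Tf(r^+)$.

By Lemma 4, some vertex $x$ that is optimal for $r^\circ$ has $x_a\ge c_0$. Let $y=\Psi(A,T\mathbf1)$ for this vertex. With probability at least $1-C/T$, the vector $A/T$ is close enough to $\boldsymbol\lambda$ that $\sum_iA_i<JT$, that $y$ is feasible for the program defining $\Lambda$, and that $y_a\ge3c_0T/4$.

On that event, $y$ satisfies complementary slackness with any dual solution that certifies $x$. So $y$ maximizes $r^\circ\cdot y$ among nonnegative matrices with row sums $A$ and column sums at most $T$. Since $B$ can be increased to such a matrix, $r^\circ\cdot y\ge r^\circ\cdot B$. Therefore $\Lambda-r^+\cdot B\ge\delta(y_a-B_a)$. With $\mathcal D=\{N_a\le c_0T/2\}$, we obtain

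$$\Phi(s^*+\delta)\ge\tfrac14c_0\delta T\big(\mathbb P_+(\mathcal D)-C/T\big). \tag{EC.8}$$

By the chain rule, the relative entropy of the observed history under $r^-$ with respect to $r^+$ is

$$\mathrm{kl}(s^*-\delta,s^*+\delta)\,\mathbb E_-N_a\le C_1\delta^2\,\mathbb E_-N_a$$

for an absolute constant $C_1$. The Bretagnolle–Huber inequality states that $P(\mathcal D^c)+P'(\mathcal D)\ge\frac12e^{-\mathrm{KL}(P,P')}$ for any two laws and any event (Lattimore and Szepesvári 2020, Theorem 14.2).

If $\mathbb E_-N_a\ge\log T/(8C_1\delta^2)$, then (EC.7) gives $\Phi(s^*-\delta)\ge c\log T/\delta$. Otherwise Markov's inequality gives $\mathbb P_-(\mathcal D^c)\le CT^{-1/2}\log T$, so $\mathbb P_+(\mathcal D)\ge\frac14T^{-1/8}$ for large $T$. Then (EC.8) gives $\Phi(s^*+\delta)\ge c\delta T^{7/8}\ge cT^{3/8}/\delta$. In both cases,

$$\Phi(s^*-\delta)+\Phi(s^*+\delta)\ge\frac{c\log T}{\delta}.$$

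Integrating over $\delta\in[T^{-1/4},0.05]$ gives $\int_0^1\Phi\ge c\log^2T$. $\square$
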